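\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\hat{\mathbb{E}}_n}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Ln}{\hat{\mathcal{L}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{Generalization Bounds for a Single Run of SGLD:\\ Fast Rates from Observed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mou, Wang, Zhai and Zheng proved two generalization bounds for Stochastic Gradient Langevin Dynamics (SGLD) with non-convex objectives. One has a $1/n$ rate, but holds in expectation and needs a uniform Lipschitz constant. The other holds with high probability and uses gradient norms along the trajectory, but has a $1/\sqrt n$ rate. Both average over the randomness of the algorithm.

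We prove a bound for one run of SGLD, with a bounded test loss and no assumption on the training objective or the step sizes. Each training example receives a score in $[0,1]$, computed from the stochastic gradients it produced in that run. With probability $1-\delta$, the generalization gap is at most a constant times the average score plus $O(\sqrt{\log(2/\delta)/n})$. For Lipschitz objectives the average score is at most the order of the earlier $1/n$ bound, and it can be polynomially smaller. Both terms are tight on linear objectives. We also obtain a $1/n^2$ complexity term when the training loss is small, even for batch size one, and a single-run form of the PAC-Bayesian bound with time decay. The main tool is a prior that holds out some examples and learns online how to reweight the others.
\end{abstract}

\section{Introduction}
An algorithm-dependent generalization bound is most informative when it describes the model that was actually trained. This matters especially in non-convex learning. Two runs on the same data may reach unrelated solutions, and a guarantee for their average says little about either. Uniform bounds on gradients are also often unavailable, and a few atypical examples may have much larger gradients than all the others. We ask what can be certified from the record of one run.

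Let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from $\mathcal D$. The learner minimizes $\frac1n\sum_i f(w;z_i)+R(w)$ over $w\in\mathbb R^d$ by SGLD:
\begin{equation}\label{sgld}
w_k=w_{k-1}-\eta_k\big(g_k+\nabla R(w_{k-1})\big)+\sqrt{2\eta_k/\beta}\;\xi_k,\qquad g_k=\nabla f(w_{k-1};z_{i_k}).
\end{equation}
The indices $i_k$ are uniform on $[n]=\{1,\dots,n\}$ and $\xi_k\sim\mathcal N(0,I_d)$. The result is evaluated by a loss $\ell(w;z)\in[0,1]$, which may differ from $f$. Write
\[
\Lp(w)=\E_{z\sim\mathcal D}\,\ell(w;z),\qquad \Ln(w)=\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad \gap(w)=\Lp(w)-\Ln(w).
\]

For $L$-Lipschitz $f$, the main theorem of \citet{mou} states that
\begin{equation}\label{old}
\E\,\gap(w_N)\le O\bigg(\frac1n\Big(k_0+L\sqrt{\beta\textstyle\sum_{k>k_0}\eta_k}\Big)\bigg),
\end{equation}
where $\beta\eta_kL^2\le\ln2$ for $k>k_0$. Their second theorem takes $R=\frac\lambda2\|w\|^2$ and $T_k=\sum_{j\le k}\eta_j$. With high probability over $S$, it bounds the gap averaged over runs by the order of $\big(\frac\beta n\sum_k\eta_ke^{-\lambda(T_N-T_k)/2}\,\E\|g_k\|^2\big)^{1/2}$.

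We strengthen both theorems. In the following statements, the probability is over the data, the indices and the noise together, and nothing is averaged on either side.

\begin{theorem}[Stability of a Single Run, Informal]\label{inf1}
Give example $i$ the score
\[
m_i=\min\bigg\{1,\ \Big(\frac1n\sum_{k\le N:\ i_k=i}\big(e^{4\beta\eta_k\|g_k\|^2}-1\big)\Big)^{1/2}\bigg\}.
\]
For arbitrary $f$, $R$ and step sizes, with probability at least $1-\delta$,
\[
|\gap(w_N)|\le O\bigg(\frac1n\sum_{i=1}^nm_i+\sqrt{\frac{\log(2/\delta)}n}\bigg),\qquad
\Lp(w_N)\le2\Ln(w_N)+O\bigg(\frac1n\sum_{i=1}^nm_i^2+\frac{\log(2/\delta)}n\bigg).
\]
\end{theorem}

\begin{theorem}[PAC-Bayesian Bound for a Single Run, Informal]\label{inf2}
Let $R=\frac\lambda2\|w\|^2$ and $\lambda\eta_k\le\frac12$, with a suitable Gaussian initialization. For arbitrary $f$, with probability at least $1-\delta$,
\[
|\gap(w_N)|\le O\bigg(\sqrt{\frac{\beta\sum_{k\le N}\eta_ke^{-\lambda(T_N-T_k)}\|g_k\|^2+\log(2/\delta)}n}\bigg).
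\]
\end{theorem}

Theorem~\ref{inf1} is our main result. To compare it with \eqref{old}, let $K$ be the number of steps with $\beta\eta_k\|g_k\|^2>1$. These steps affect at most $K$ scores. For the other scores, use $e^{4x}-1\le54x$ on $[0,1]$ and Cauchy--Schwarz. With $V=\sum_k\min\{1,\beta\eta_k\|g_k\|^2\}$ this gives
\begin{equation}\label{simple}
\frac1n\sum_im_i\le\frac{K+\sqrt{54V}}n,\qquad \frac1n\sum_im_i^2\le\frac Kn+\frac{54V}{n^2}.
\end{equation}
Thus \eqref{old} holds for a single run, with $L$ replaced by the observed gradient norms and $k_0$ by the observed number of large steps. The confidence level enters only through the sampling error that a fixed hypothesis already has. The scores say more than \eqref{simple}, because no example contributes more than $1/n$, however large its gradients are and however long training lasts. Section~\ref{ideal} shows that \eqref{old} is tight in the worst case, and that the average score is tight on a much larger family of instances.

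\subsection{Related Work}
Stability analysis of stochastic gradient methods goes back to \citet{hardt}. After \eqref{old}, several papers replaced $L$ by data-dependent quantities in bounds on the \emph{expected} gap. \citet{negrea} used priors built from part of the sample. \citet{li} obtained the $1/n$ rate with expected squared gradient norms, under a step size condition that still involves $L$. \citet{banerjee} used gradient differences between pairs of examples and averaged over the pair outside the square root, which anticipates the form of our scores. They require the noise at each step to dominate the largest gradient difference in the sample, and their results concern the gap averaged over runs.

The closest high-probability result is due to \citet{luo}. For batch size $b$, they bound the population loss, averaged over runs, by a multiple of the training loss on half of the sample plus
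\begin{equation}\label{luo}
O\Big(\frac1n+\Big(\frac1{nb}+\frac1{n^2}\Big)\,\beta\,\E\sum_k\eta_k\max_i\|\nabla f(w_{k-1};z_i)\|^2\Big).
\end{equation}
For $b=1$ and $K=0$, our term $V/n^2$ gains a factor $n$, and it needs neither the maximum nor the expectation. Tail bounds for uniformly stable algorithms \citep{fv,bkz,nguyen} apply to the averaged loss and retain the worst-case $L$. Differential privacy gives single-run guarantees \citep{bassily,lampert}, in terms of a sensitivity or clipping level fixed in advance. The single-run PAC-Bayesian bounds of \citet{clerico} track the density along gradient descent and use second derivatives. We know of no earlier single-run bound for SGLD with the fast rate in terms of observed gradients.

Another line of work removes the dependence on training time, for dissipative smooth objectives \citep{farghly} or for continuous Langevin dynamics started from the prior \citep{harel}. Those bounds and ours are not comparable.

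We borrow several ideas. Holding out many examples at once appears in \citet{negrea}, \citet{luo} and \citet{blanc}. Per-example budgets are used in privacy accounting by \citet{fz}. Our online learners are those of \citet{zinkevich}, \citet{ms} and \citet{duchi}. Regret bounds were turned into martingale inequalities by \citet{rs}, and into generalization bounds by \citet{ln} through a game over hypotheses. The new step here is to run the online learner over the sampling weights of the training examples, inside the prior.

\subsection{Why Can One Run Certify Its Own Generalization?}
Here is the idea, informally. Suppose the observed trajectory would be nearly as likely if $z_i$ were replaced by a copy of another training example. Then $z_i$ can serve as a test point. An exponential tail bound needs many such test points at once, chosen with a preference for those whose loss is atypical. Removing a biased set shifts the mean gradient, however, and the effects of its members can add up coherently.

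The shift can be cancelled by reweighting the examples that remain. The right weights depend on the final losses, which a prior cannot know. But the log-likelihood of each step is concave in the weights, so an online learner can compete with them. The regret of coordinatewise AdaGrad is a sum of square roots, one for each coordinate. This sum becomes $\sum_im_i$.

\section{Preliminaries}
\textbf{Notation:} Throughout, $n\ge2$, $\beta,\eta_k>0$, and $C,c>0$ denote absolute constants. The variables $S,w_0,i_1,\xi_1,i_2,\xi_2,\dots$ are independent. Let $W=(w_0,\dots,w_N)$ and $\F_k=\sigma(S,w_0,i_1,\xi_1,\dots,i_k,\xi_k)$. The symbol $\avg_{i\ne j}$ denotes the average over ordered pairs of distinct indices.

Put $g_{k,i}=\nabla f(w_{k-1};z_i)$. We use only that $g_{k,i}$ is a measurable function of $(w_0,\dots,w_{k-1},z_i)$. In particular, subgradients, clipped gradients and gradients at earlier iterates are allowed.

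\subsection{Stability along a trajectory}
Let $p_{k,i}$ be the density of $\mathcal N\big(w_{k-1}-\eta_k(g_{k,i}+\nabla R(w_{k-1})),\frac{2\eta_k}\beta I_d\big)$. Given $S$ and the past, $w_k$ has density $\bar p_k=\frac1n\sum_ip_{k,i}$. The posterior probability that step $k$ used example $i$ is
\[
\pi_k(i)=\frac{p_{k,i}(w_k)}{n\,\bar p_k(w_k)}.
\]

\begin{definition}[Trajectory stability and scores]\label{def}
For $\alpha\in\{1,2\}$, let
\[
\Gamma_\alpha=\avg_{i\ne j}\ \min\Big\{1,\ \sum_{k=1}^N\big(\pi_k(i)-\pi_k(j)\big)^2\Big\}^{\alpha/2}.
\]
Given any $\F_{k-1}$-measurable vectors $c_k$, let
\[
m_i=\min\Big\{1,\ \frac1n\sum_{k\le N:\ i_k=i}\big(e^{4\beta\eta_k\|g_k-c_k\|^2}-1\big)\Big\}^{1/2},\qquad M_\alpha=\frac1n\sum_{i=1}^nm_i^\alpha .
\]
\end{definition}

Theorem~\ref{inf1} is the case $c_k=0$. Taking $c_k=\frac1n\sum_ig_{k,i}$ replaces gradients by their deviations from the full gradient. Inequality \eqref{simple} holds for any centering, with $g_k-c_k$ in place of $g_k$.

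\subsection{Online gradient ascent}
Fix $r>0$. In round $k$, a learner plays $v_k\in[0,2r]$ and then sees $h_k\in\mathbb R$. Put $Q_k=\sum_{s\le k}h_s^2$. The learner starts at $v_1=r$. If $Q_k\le64$, then $v_{k+1}$ is the projection of $v_k+\tau_kh_k$ onto $[0,2r]$. Otherwise $v_{k+1}=0$. \emph{Rule A} takes $\tau_k=r\sqrt{2/Q_k}$ and makes no move while $Q_k=0$. \emph{Rule B} takes $\tau_k=r$. The following form of the standard regret bounds is proved in the appendix.

\begin{lemma}\label{regret}
Suppose $|h_k|\le8|d_k|\le8$ for $k\le N$. Put $q=\sum_kd_k^2$ and $\mu=\min\{1,\sqrt q\}$. Let $u\in[0,2r]$, with $u=0$ if $q>1$. Then
\[
\sum_{k=1}^N(u-v_k)h_k\le\begin{cases}32r\mu&\text{under Rule A},\\[2pt] (u-r)^2/(2r)+64r\mu^2&\text{under Rule B}.\end{cases}
\]
\end{lemma}

\subsection{Gaussian hypercontractivity}
Let $\gamma=\mathcal N(0,I_d)$. For $0<\rho<1$, let $P_\rho\phi(x)=\E\,\phi(\rho x+\sqrt{1-\rho^2}\,\xi)$ with $\xi\sim\gamma$. The theorem of \citet{nelson} gives
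\begin{equation}\label{hyper}
\|P_\rho\phi\|_{L^q(\gamma)}\le\|\phi\|_{L^2(\gamma)}\qquad\text{for }1\le q\le1+\rho^{-2}.
\end{equation}

\section{Ideal Case: Linear Objectives}\label{ideal}
We begin with a model in which the gap can be computed, to see what a general bound should look like. Let $d=2n$, $R=0$, $w_0=0$ and $\eta_k=\eta$. An example is a pair $z=(e,s)$. The direction $e$ is uniform on the $2d$ signed coordinate vectors, and the scale $s\ge0$ is independent of $e$. Set
\[
f(w;z)=-s\ip ew,\qquad \ell(w;z)=\mathbf 1\{\ip ew\le0\}.
\]

\begin{proposition}\label{lower}
Let $N\ge n$, and let $s$ have any law with $\beta\eta s^2\in[0,1]\cup[N,\infty)$ almost surely. Then $\E\,\gap(w_N)\ge c\,\E M_1$, where $c_k=0$. If $s=L$ and $\beta\eta L^2\le1$, then $\E\,\gap(w_N)\ge c\min\{1,L\sqrt{\beta T_N}/n\}$.
\end{proposition}

\begin{proof}
Almost surely no coordinate of $w_N$ vanishes, so $\Lp(w_N)=\frac12$. Write $z_1=(e_1,s_1)$ and $a=\beta\eta s_1^2$, and let $N_1\sim\mathrm{Bin}(N,1/n)$ count the visits to $z_1$. Condition on $z_1$, the indices, and the scales and unsigned coordinates of the other examples. Then $\ip{e_1}{w_N}=\eta s_1N_1+\zeta$ with $\zeta$ symmetric and continuous. With probability at least $\frac12$, independently of $(s_1,N_1)$, no other example shares the coordinate of $e_1$, and in that case $\zeta\sim\mathcal N(0,2N\eta/\beta)$. The normal distribution function satisfies $\Phi(x)-\frac12\ge\frac13\min\{1,x\}$ for $x\ge0$. Hence
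\[
\E\,\gap(w_N)=\tfrac12-\Pr\big(\ip{e_1}{w_N}\le0\big)\ge\tfrac16\,\E Y,\qquad Y=\min\big\{1,N_1\sqrt{a/(2N)}\big\}.
\]
If $a\ge N$, then $Y\ge\mathbf 1\{N_1\ge1\}/\sqrt2\ge m_1/\sqrt2$. Suppose $a\le1$. The Paley--Zygmund inequality gives $\Pr(N_1\ge\frac N{2n})\ge\frac18$, so $\E[Y\mid a]\ge c\min\{1,\sqrt{aN}/n\}$. Jensen's inequality gives $\E[m_1\mid a]\le\min\{1,\sqrt{54aN}/n\}$. Both claims follow.
\end{proof}

The confidence term is also needed: when $s=0$, all scores vanish and $n\Ln(w_N)\sim\mathrm{Bin}(n,\frac12)$.

The model separates Theorem~\ref{inf1} from the earlier bounds. Take $\beta\eta=1$ and $N=n$. Let $s=\sqrt n$ with probability $n^{-1/2}$, and $s=1$ otherwise. Then $M_1$ is at most the fraction of examples with $s=\sqrt n$, plus $\sqrt{54/n}$. At constant confidence, Theorem~\ref{inf1} therefore gives $O(n^{-1/2})$. Both bounds of \citet{mou}, and the bound \eqref{luo}, are $\Omega(1)$. The step size conditions of \citet{li} and \citet{banerjee} fail.

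\section{Stability of a Single Run of SGLD}
We first bound the gap by $\Gamma_\alpha$, using only that each transition is a uniform mixture over the examples. We then use the Gaussian form of the noise to bound $\Gamma_\alpha$ by $M_\alpha$.

\subsection{Constructing the Priors}
Let $J=\lfloor n/2\rfloor\ge n/3$. A \emph{pairing} is a list $(a_1,a_1'),\dots,(a_J,a_J')$ of $2J$ distinct indices. Given a pairing, put
\[
d_{k,j}=\pi_k(a_j)-\pi_k(a_j'),\qquad q_j=\sum_{k=1}^Nd_{k,j}^2,\qquad \mu_j=\min\{1,\sqrt{q_j}\},
\]
and let $d_k=(d_{k,j})_{j\le J}$. Note that $\|d_k\|_1\le1$.

For $v\in[-1,1]^J$, consider sampling $a_j$ with probability $(1+v_j)/n$ and $a_j'$ with probability $(1-v_j)/n$. An unpaired index keeps probability $1/n$. The transition density becomes
\begin{equation}\label{ratio}
p_k^v=\bar p_k+\frac1n\sum_jv_j\big(p_{k,a_j}-p_{k,a_j'}\big),\qquad\text{so that}\qquad\frac{p_k^v(w_k)}{\bar p_k(w_k)}=1+\ip v{d_k}>0 .
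\end{equation}

Fix $0<r\le\frac14$ and one of Rules A and B. For $H\subseteq[J]$, define vectors $v_k^H$ recursively. If $j\in H$, let $v^H_{k,j}=-1$, so that $z_{a_j}$ is held out. If $j\notin H$, let $v^H_{k,j}$ be the play of a separate online learner whose feedback is
\begin{equation}\label{feedback}
h_{k,j}=\frac{d_{k,j}}{1+\ip{v_k^H}{d_k}}=\frac{p_{k,a_j}(w_k)-p_{k,a_j'}(w_k)}{n\,p_k^{v_k^H}(w_k)} .
\end{equation}

Call $\psi(W;z)\in[-1,1]$ a \emph{centered test} if it is measurable and $\E_{z\sim\mathcal D}\,\psi(W;z)=0$ for every fixed $W$. Write $\psi_j=\psi(W;z_{a_j})$ and $\En\psi=\frac1n\sum_i\psi(W;z_i)$.

\begin{lemma}\label{prior}
For every pairing, every $H\subseteq[J]$ and every centered test,
\[
\E\bigg[\prod_{j\in H}(1+\psi_j)\prod_{k=1}^N\big(1+\ip{v_k^H}{d_k}\big)\bigg]=1 .
\]
\end{lemma}

\begin{proof}
Let $S'$ be $S$ without the held-out examples. We claim that $v_k^H$ is a function of $(S',w_0,\dots,w_{k-1})$. This is clear for $k=1$. If it holds for $k$, then the density $p_k^{v_k^H}$ is determined by the same variables, since it gives the held-out examples weight zero. The last expression in \eqref{feedback} is then a function of $(S',w_0,\dots,w_k)$ for $j\notin H$, which proves the claim for $k+1$.

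By \eqref{ratio}, the product over $k$ is the density of a new law of $(S,W)$ with respect to the true one. Under the new law, $S\sim\mathcal D^n$ and the transitions are $p_k^{v_k^H}$. These involve only $S'$. So the held-out examples are i.i.d.\ from $\mathcal D$ and independent of $W$, and $\prod_{j\in H}(1+\psi_j)$ has mean one.
\end{proof}

The identity is useful only when the likelihood ratios stay away from zero. Call $G\subseteq[J]$ \emph{good} if
\[
q_j\le1\ \text{ for all }j\in G,\qquad\text{and}\qquad\sum_{j\in G}\pi_k(a_j)\le\frac34\ \text{ for all }k\le N .
\]

\begin{lemma}\label{good}
Fix $(S,W)$ and draw the pairing uniformly at random. One can choose a good set $G$ for each pairing so that the mean of $|G^c|=J-|G|$ is at most $24J\Gamma_2$.
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{a_j,a_j'\}$. This fixes $|d_{k,j}|$ and $q_j$, and leaves the orders within the pairs independent and uniform. Delete every $j$ with $q_j>1$.

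Fix $k$. List the pairs with $q_j\le1$ as $j_1,j_2,\dots$ so that $e_l=|d_{k,j_l}|$ is nonincreasing. Let $D_k$ be the least $s\ge0$ with $\sum_{l>s}\pi_k(a_{j_l})\le\frac34$. Deleting $j_1,\dots,j_{D_k}$ for every $k$ leaves a good set.

We have $\pi_k(a_{j_l})=\frac12\big(\pi_k(a_{j_l})+\pi_k(a'_{j_l})\big)+\frac12\varepsilon_le_l$ with independent uniform signs $\varepsilon_l$. Thus $D_k>s$ implies $\sum_{l>s}\varepsilon_le_l>\frac12$. This sum is symmetric and has fourth moment at most $3(\sum_{l>s}e_l^2)^2$, so $\Pr(D_k>s)\le24(\sum_{l>s}e_l^2)^2$. Summing over $s\ge0$,
\[
\E D_k\le24\Big(\sum_le_l^2\Big)\Big(\sum_ll\,e_l^2\Big)\le24\sum_le_l^2,
\]
because $le_l\le\sum_{l'}e_{l'}\le1$. The conditional mean of $|G^c|$ is therefore at most
\[
\#\{j:q_j>1\}+24\sum_{j:\,q_j\le1}q_j\le24\sum_j\mu_j^2 .
\]
Finally, each $\mu_j^2$ has mean $\Gamma_2$.
\end{proof}

\subsection{An Exponential Inequality}

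\begin{theorem}\label{expo}
For every centered test $\psi$ and every $0<\theta\le\frac15$,
\begin{align}
\E\exp\Big(\theta J\big(\En\psi-105\,\Gamma_1-\theta\big)\Big)&\le1,\label{expA}\\
\E\exp\Big(\tfrac J5\big(\En\psi-\En\psi^2-160\,\Gamma_2\big)\Big)&\le1.\label{expB}
\end{align}
\end{theorem}

\begin{proof}
Let $r=\theta/(1-\theta)\le\frac14$. For a given pairing, put $t_j=r(1+\psi_j)\in[0,2r]$ and
\[
Z=(1+r)^{-J}\sum_{H\subseteq[J]}\ \prod_{j\in H}t_j\ \prod_{k=1}^N\big(1+\ip{v_k^H}{d_k}\big).
\]
Lemma~\ref{prior} gives $\E Z=1$. We now fix $(S,W)$ and bound $Z$ from below.

\emph{Step 1: choosing the held-out set.} Let $G$ be the good set from Lemma~\ref{good}. Draw $H\subseteq G$ by including each $j\in G$ independently with probability $t_j/(1+t_j)$. Drop the terms of $Z$ with $H\not\subseteq G$ and apply Jensen's inequality:
\begin{equation}\label{step1}
\log Z\ge\sum_{j\in G}\log(1+t_j)-J\log(1+r)+\E_H\sum_k\log\big(1+\ip{v_k^H}{d_k}\big).
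\end{equation}
We have $(1+t_j)/(1+r)=1+\theta\psi_j$ and $\log(1+t_j)\le2r$. Also $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. So the first two terms together are at least $\sum_{j=1}^J(\theta\psi_j-\theta^2\psi_j^2)-2r|G^c|$.

\emph{Step 2: weights that cancel the bias.} Define $u\in[-1,1]^J$ by
\[
u_j=-1\ \text{ on }H,\qquad u_j=t_j\ \text{ on }G\setminus H,\qquad u_j=0\ \text{ on }G^c .
\]
Its coordinates are independent with $\E_Hu_j=0$, and $\E_Hu_j^2=t_j$ for $j\in G$.

Under both $u$ and $v_k^H$, each example that is not held out has sampling probability at least $(1-2r)/n\ge1/(2n)$. These examples carry $\pi_k$-mass at least $\frac14$, since $G$ is good. Hence
\begin{equation}\label{eighth}
1+\ip u{d_k}\ge\tfrac18,\qquad 1+\ip{v_k^H}{d_k}\ge\tfrac18 .
\end{equation}
Since $\log(1+x)\ge x-2x^2$ for $x\ge-\frac78$, we obtain
\[
\E_H\sum_k\log\big(1+\ip u{d_k}\big)\ge-2\sum_{j\in G}t_jq_j\ge-4r\sum_{j=1}^J\mu_j^2 .
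\]

\emph{Step 3: competing with these weights.} The map $v\mapsto\log(1+\ip v{d_k})$ is concave, and $u$ agrees with $v_k^H$ on $H$. Therefore
\[
\sum_k\log\frac{1+\ip u{d_k}}{1+\ip{v_k^H}{d_k}}\le\sum_{j\notin H}\sum_k\big(u_j-v_{k,j}^H\big)h_{k,j}.
\]
By \eqref{eighth}, $|h_{k,j}|\le8|d_{k,j}|$. Moreover $u_j=0$ whenever $q_j>1$. Lemma~\ref{regret} thus bounds the right side, for every $H\subseteq G$, by
\[
\mathrm{Reg}=\begin{cases}32r\sum_j\mu_j&\text{under Rule A},\\[2pt] \frac r2\sum_j\psi_j^2+\frac r2|G^c|+64r\sum_j\mu_j^2&\text{under Rule B}.\end{cases}
\]
Substituting into \eqref{step1},
\[
\log Z\ge\sum_j\big(\theta\psi_j-\theta^2\psi_j^2\big)-2r|G^c|-4r\sum_j\mu_j^2-\mathrm{Reg}.
\]

\emph{Step 4: averaging over pairings.} Let $\bar Z$ be the average of $Z$ over all pairings. Then $\E\bar Z=1$, and $\log\bar Z$ is at least the average of $\log Z$. The averages of $\psi_j$, $\psi_j^2$ and $\mu_j^\alpha$ are $\En\psi$, $\En\psi^2$ and $\Gamma_\alpha$. The average of $|G^c|$ is at most $24J\Gamma_2$. Under Rule A, using $\Gamma_2\le\Gamma_1$ and $r\le\frac54\theta$,
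\[
J^{-1}\log\bar Z\ge\theta\En\psi-\theta^2-(48+4+32)\,r\,\Gamma_1\ge\theta\big(\En\psi-\theta-105\,\Gamma_1\big).
\]
Under Rule B, with $\theta=\frac15$ and $r=\frac14$,
\[
J^{-1}\log\bar Z\ge\tfrac15\En\psi-\big(\tfrac1{25}+\tfrac18\big)\En\psi^2-\tfrac14(60+4+64)\Gamma_2\ge\tfrac15\big(\En\psi-\En\psi^2-160\,\Gamma_2\big).
\]
Exponentiating and taking expectations proves \eqref{expA} and \eqref{expB}.
\end{proof}

\subsection{Estimating Stability from Observed Gradients}
The quantity $\Gamma_\alpha$ depends on the gradients of all $n$ examples at every step, while the algorithm sees only one. We first estimate a single step. Put
\[
\chi_{k,i}=e^{2\beta\eta_k\|g_{k,i}-c_k\|^2}-1 .
\]

\begin{lemma}\label{moments}
Let $\Delta=\pi_k(i)-\pi_k(j)$, and let $I\subseteq[n]$ be nonempty and $\F_{k-1}$-measurable. Then
\[
\E\big[|\Delta|\,\big|\,\F_{k-1}\big]\le\frac2n,\qquad
\E\big[\Delta^2\,\big|\,\F_{k-1}\big]\le\frac1{n|I|}\Big(\chi_{k,i}+\chi_{k,j}+\frac2{|I|}\sum_{l\in I}\chi_{k,l}\Big).
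\]
\end{lemma}

The proof is a Gaussian computation, given in the appendix. We will let $I$ be the half of the sample with the smallest $\chi_{k,l}$. This keeps a few outliers from affecting every pair.

\begin{lemma}\label{compare}
For each $\alpha\in\{1,2\}$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\Gamma_\alpha\le272\,M_\alpha+68\,n^{-\alpha/2}+100\,t/n .
\]
\end{lemma}

\begin{proof}
Define nondecreasing adapted processes
\[
x_{k,i}=\min\Big\{4,\ \frac1n+\frac1n\sum_{s\le k:\ i_s=i}\big(\chi_{s,i}^2+2\chi_{s,i}\big)\Big\}^{1/2},\qquad
y_k^{ij}=\max\Big\{x_{k,i},\ x_{k,j},\ \frac4n\sum_lx_{k,l}\Big\}.
\]
The summands in $x_{k,i}$ are those in $m_i$. Hence $X:=\frac1n\sum_ix_{N,i}^\alpha\le n^{-\alpha/2}+4M_\alpha$. By Jensen's inequality, $\avg_{i\ne j}(y_N^{ij})^\alpha\le18X$.

\emph{Step 1: a pathwise bound.} Fix a pair $(i,j)$, and write $y_k=y_k^{ij}$ and $\Delta_k=\pi_k(i)-\pi_k(j)$. Put
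\[
A_k^{ij}=\mathbf 1\{y_{k-1}<1\}\,\min\big\{|\Delta_k|,\ \Delta_k^2/y_{k-1}^{2-\alpha}\big\}.
\]
We claim that $\min\{1,\sum_k\Delta_k^2\}^{\alpha/2}\le y_N^\alpha+\sum_kA_k^{ij}$. This is clear if $y_N\ge1$. Otherwise all the indicators equal one. For $\alpha=2$ we then have $A_k^{ij}=\Delta_k^2$. For $\alpha=1$, bound the Euclidean norm of the terms with $|\Delta_k|>y_{k-1}$ by the sum of their absolute values. If the squares of the other terms sum to $Q$, use $\sqrt Q\le y_N+Q/y_N$ and $y_N\ge y_{k-1}$. This proves the claim. With $A_k=n\avg_{i\ne j}A_k^{ij}$, it gives
\begin{equation}\label{pathwise}
\Gamma_\alpha\le18X+\frac1n\sum_kA_k .
\end{equation}
Note that $0\le A_k\le n\avg_{i\ne j}(\pi_k(i)+\pi_k(j))=2$.

\emph{Step 2: the conditional mean of $A_k$.} Define the $\F_{k-1}$-measurable quantities
\[
b_{k,i}=\mathbf 1\{x_{k-1,i}<1\}\,\min\Big\{1,\ \frac{\chi_{k,i}}{n\,x_{k-1,i}^{2-\alpha}}\Big\},\qquad \bar b_k=\frac1n\sum_ib_{k,i}.
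\]
Let $\chi_*$ be a median of $\chi_{k,1},\dots,\chi_{k,n}$, and consider a pair with $y=y_{k-1}^{ij}<1$. At least $n/2$ indices $l$ have $\chi_{k,l}\ge\chi_*$. By Markov's inequality, at least $3n/4$ have $x_{k-1,l}\le y$. So at least $n/4$ have both properties, and
\[
\min\big\{1,\chi_*/(ny^{2-\alpha})\big\}\le4\bar b_k .
\]
Lemma~\ref{moments} with $I=\{l:\chi_{k,l}\le\chi_*\}$ now gives
\[
\E\big[A_k^{ij}\,\big|\,\F_{k-1}\big]\le\frac2n\min\Big\{1,\ \frac{\chi_{k,i}+\chi_{k,j}+2\chi_*}{ny^{2-\alpha}}\Big\}\le\frac2n\big(b_{k,i}+b_{k,j}+8\bar b_k\big).
\]
Pairs with $y\ge1$ contribute zero. Therefore $\E[A_k\mid\F_{k-1}]\le20\,\bar b_k$.

\emph{Step 3: the observed increments.} Let $B_k=b_{k,i_k}\in[0,1]$, so that $\E[B_k\mid\F_{k-1}]=\bar b_k$. We claim that $B_k\le x_{k,i_k}^\alpha-x_{k-1,i_k}^\alpha$. Write $x=x_{k-1,i_k}$ and $\chi=\chi_{k,i_k}$. We may assume $x<1$. For $\alpha=2$, the claim follows from $B_k\le\chi/n$ and $x^2+B_k\le4$. For $\alpha=1$, we have $x+B_k\le2$, and $nx^2\ge1$ gives
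\[
(x+B_k)^2\le x^2+\frac{2\chi}n+\frac{\chi^2}{n^2x^2}\le x^2+\frac{2\chi+\chi^2}n .
\]
This proves the claim, and summing it yields $\sum_kB_k\le nX$.

\emph{Step 4: concentration.} Let $U_k=A_k/100-B_k/2$. Then $U_k\le1$, so $e^{U_k}\le1+U_k+U_k^2$. Also $U_k^2\le2A_k/10^4+B_k/4$. It follows that
\[
\E\big[e^{U_k}\,\big|\,\F_{k-1}\big]\le1+\bar b_k\,(0.2-0.5+0.004+0.25)\le1 .
\]
By Markov's inequality, $\sum_kA_k\le50\sum_kB_k+100t$ with probability at least $1-e^{-t}$. On this event, \eqref{pathwise} gives $\Gamma_\alpha\le68X+100t/n$.
\end{proof}

We can now prove the formal version of Theorem~\ref{inf1}.

\begin{theorem}\label{main}
Run \eqref{sgld} for $N$ steps, with any $f$, $R$, step sizes and data-independent initialization. Let $\ell$ take values in $[0,1]$, and let $c_k$ and $M_\alpha$ be as in Definition~\ref{def}. For $\delta\in(0,1)$ and $\epsilon\in(0,1]$, each of the following holds with probability at least $1-\delta$:
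\begin{align}
|\gap(w_N)|&\le C\Big(M_1+\sqrt{\log(2/\delta)/n}\Big),\label{mainA}\\
\Lp(w_N)&\le(1+\epsilon)\,\Ln(w_N)+\frac C\epsilon\Big(M_2+\frac{\log(2/\delta)}n\Big).\label{mainB}
\end{align}
Moreover, for every $0\le k_0\le N$,
\begin{equation}\label{mainC}
|\E\,\gap(w_N)|\le105\,\E\Gamma_1\le\frac{210}n\bigg(k_0+\Big(\sum_{k>k_0}\E\big[e^{2\beta\eta_k\|g_k-c_k\|^2}-1\big]\Big)^{1/2}\bigg).
\end{equation}
The same bounds hold with $w_N$ replaced by any measurable function of $W$.
\end{theorem}

\begin{proof}
Let $t=\log(3/\delta)$. The tests $\psi=\pm(\Lp(w_N)-\ell(w_N;z))$ are centered, and $\En\psi=\pm\gap(w_N)$. If $t\le J/25$, use \eqref{expA} with $\theta=\sqrt{t/J}$. With probability at least $1-e^{-t}$, it gives $\En\psi\le105\,\Gamma_1+2\sqrt{t/J}$. If $t>J/25$, then $\En\psi\le1<5\sqrt{t/J}$. A union bound over the two signs and Lemma~\ref{compare} proves \eqref{mainA}. Here the term $t/n$ is absorbed because $|\gap|\le1$.

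Next let $\kappa=\epsilon/3$ and $\psi=\kappa(\Lp(w_N)-\ell(w_N;z))$. Then $\En\psi^2\le\kappa^2(\Lp+\Ln)$, with both losses evaluated at $w_N$. By \eqref{expB}, with probability at least $1-e^{-t}$,
\[
(1-\kappa)\Lp\le(1+\kappa)\Ln+\kappa^{-1}\big(160\,\Gamma_2+15t/n\big).
\]
Since $(1+\kappa)/(1-\kappa)\le1+\epsilon$, Lemma~\ref{compare} proves \eqref{mainB}.

For the first inequality in \eqref{mainC}, apply Jensen's inequality to \eqref{expA} and let $\theta\to0$. For the second, bound the contribution of each pair to $\Gamma_1$ by $\sum_{k\le k_0}|\Delta_k|+(\sum_{k>k_0}\Delta_k^2)^{1/2}$. Lemma~\ref{moments} with $I=[n]$ gives $\E|\Delta_k|\le2/n$ and $\E\avg_{i\ne j}\Delta_k^2\le4\,\E\chi_{k,i_k}/n^2$, and Jensen's inequality finishes the bound. We have used only that $w_N$ is a function of $W$.
\end{proof}

Suppose $\|\nabla f(w;z)-\nabla f(w;z')\|\le L$, as in the formal stability theorem of \citet{mou}. Taking $c_k=\frac1n\sum_ig_{k,i}$ gives $\|g_k-c_k\|\le L$, so \eqref{mainC} contains \eqref{old}. One may also apply \eqref{mainA} and \eqref{mainB} with $\delta/(N(N+1))$ for each $N$. They then hold for all $N$ at once, which permits any data-dependent stopping rule.

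\subsection{Mini-Batches and Full Gradients}
The same analysis covers larger batches. The reduction is given in the appendix.

\begin{proposition}\label{batch}
Let $c_k$ be a function of $(S,w_0,\dots,w_{k-1})$. If $g_k$ averages $b$ examples drawn with replacement, and example $i$ is drawn $n_{k,i}$ times at step $k$, then \eqref{mainA} and \eqref{mainB} hold with
\[
m_i^2=\min\Big\{1,\ \frac1n\sum_kn_{k,i}\big(e^{4\beta\eta_k\|g_{k,i}-c_k\|^2/b}-1\big)\Big\}.
\]
If $g_k$ is the full gradient, they hold with
\[
m_i^2=\min\Big\{1,\ \frac\beta{n^2}\sum_k\eta_k\|g_{k,i}-c_k\|^2\Big\}.
\]
\end{proposition}

\section{PAC-Bayesian Theory for a Single Run of SGLD}
Theorem~\ref{main} applies to functions of the whole trajectory, and it does not discount early steps. For the last iterate we can discount them, at the slower rate. Let $R=\frac\lambda2\|w\|^2$ with $0\le\lambda\eta_k<1$, and let $w_0\sim\mathcal N(0,\sigma_0^2I_d)$ with $\sigma_0>0$. In this section the $g_k$ may be any random vectors such that $\xi_k$ is independent of $(S,w_0,g_1,\xi_1,\dots,\xi_{k-1},g_k)$.

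Following \citet{mou}, we use Gaussian priors that evolve with $k$. Set
\[
\sigma_k^2=(1-\lambda\eta_k)^2\sigma_{k-1}^2+\frac{2\eta_k}\beta,\qquad
\rho_k=\frac{(1-\lambda\eta_k)\sigma_{k-1}}{\sigma_k},\qquad
\omega_k=\prod_{l=k+1}^N\rho_l=\frac{\sigma_k}{\sigma_N}\prod_{l=k+1}^N(1-\lambda\eta_l).
\]
The normalized iterates $x_k=w_k/\sigma_k$ satisfy $x_0\sim\gamma$ and
\[
x_k=\rho_kx_{k-1}+\sqrt{1-\rho_k^2}\,(\xi_k+h_k),\qquad h_k=-\sqrt{\beta\eta_k/2}\;g_k .
\]
Tracking the KL divergence of $x_k$ would average over runs. We instead carry a test function backward in time.

\begin{lemma}\label{onestep}
Let $\phi>0$ be bounded with $\int\phi\,d\gamma\le1$, and put $\phi^-=(P_\rho\sqrt\phi)^{2/\rho}$. Then $\int\phi^-d\gamma\le1$, and for all $x,h\in\mathbb R^d$,
\[
\E_{\xi\sim\gamma}\,\phi\big(\rho x+\sqrt{1-\rho^2}\,(\xi+h)\big)^{1/4}\le e^{\|h\|^2/2}\,\phi^-(x)^{\rho/4}.
\]
\end{lemma}

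\begin{proof}
The first claim is \eqref{hyper} with $q=2/\rho\le1+\rho^{-2}$. The left side of the second equals
$\E\big[\phi(\rho x+\sqrt{1-\rho^2}\,\xi)^{1/4}e^{\ip h\xi-\|h\|^2/2}\big]$.
By Cauchy--Schwarz, this is at most $(P_\rho\sqrt\phi)(x)^{1/2}\,e^{\|h\|^2/2}$.
\end{proof}

\begin{theorem}\label{pac}
Let $\ell$ take values in $[0,1]$. With probability at least $1-\delta$,
\[
\gap(w_N)^2\le\frac\beta n\sum_{k=1}^N\omega_k\eta_k\|g_k\|^2+\frac{4\log(2/\delta)}n .
\]
If $0<\lambda\le1/(\beta\sigma_0^2)$ and $\lambda\eta_k\le\frac12$ for all $k$, then $\omega_k\le\frac2{\sqrt3}\,e^{-\lambda(T_N-T_k)}$.
\end{theorem}

\begin{proof}
Condition on $S$. Let $Z_S=\int e^{n\,\gap(\sigma_Nx)^2}d\gamma(x)$ and $\phi_N(x)=e^{n\,\gap(\sigma_Nx)^2}/Z_S$. Define $\phi_{k-1}=(P_{\rho_k}\sqrt{\phi_k})^{2/\rho_k}$ for $k=N,\dots,1$. By Lemma~\ref{onestep}, every $\phi_k$ has integral at most one. Consider
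\[
Y_k=\phi_k(x_k)^{\omega_k/4}\exp\Big(-\frac12\sum_{l\le k}\omega_l\|h_l\|^2\Big).
\]
Condition on the past and on $g_k$. Apply Jensen's inequality to the power $\omega_k\le1$, and then apply Lemma~\ref{onestep}. Since $\omega_k\rho_k=\omega_{k-1}$, this shows that $Y_k$ is a supermartingale. Also $\E[Y_0\mid S]\le1$. Hence
\[
\E\exp\Big(\frac n4\gap(w_N)^2-\frac\beta4\sum_k\omega_k\eta_k\|g_k\|^2\Big)\le\E Z_S^{1/4}.
\]
For fixed $w$ and an independent $\zeta\sim\mathcal N(0,1)$, Hoeffding's lemma gives
\[
\E e^{n\,\gap(w)^2}=\E e^{\sqrt{2n}\,\zeta\,\gap(w)}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
So $\E Z_S^{1/4}\le2$, and Markov's inequality proves the first claim.

Under the additional conditions, $\sigma_k^2$ is a convex combination of $\sigma_{k-1}^2$ and $\big(\lambda\beta(1-\lambda\eta_k/2)\big)^{-1}$, which lies in $[\frac1{\lambda\beta},\frac4{3\lambda\beta}]$. Thus $\sigma_k^2\le\frac4{3\lambda\beta}$ and $\sigma_N^2\ge\min\{\sigma_k^2,\frac1{\lambda\beta}\}\ge\frac34\sigma_k^2$. The bound on $\omega_k$ follows.
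\end{proof}

\section{Conclusion}
The gradient norms recorded in one run of SGLD control the generalization gap of that run at the fast rate, with no assumption on the objective. The bound charges each example separately, its complexity term does not depend on the confidence level, and linear objectives show that its order is correct.

Several limits remain. The constants in Theorem~\ref{main} are large, so the result concerns rates and is not yet a numerical certificate. We treat bounded test losses only. The fast rate is proved for sampling with replacement and for full gradients, but not for reshuffling. Finally, we obtain time decay only at the slower rate of Theorem~\ref{pac}.

\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section 2}
\begin{proof}[Proof of Lemma~\ref{regret}]
Let $\nu$ be the last $k\le N$ with $Q_{k-1}\le64$. If $\nu<N$, then $64<Q_\nu\le64q$, so $u=v_k=0$ for all $k>\nu$. Hence only the rounds $k\le\nu$ contribute. Also $Q_\nu\le\min\{128,64q\}\le128\mu^2$.

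In this proof, let $v_{\nu+1}$ denote the projected point. Rounds with $Q_k=0$ contribute nothing and do not move the learner. For the other rounds $k\le\nu$, projection does not increase the distance to $u$, so
\[
(u-v_k)h_k\le\frac{(u-v_k)^2-(u-v_{k+1})^2}{2\tau_k}+\frac{\tau_k}2h_k^2 .
\]
Under Rule B, the sum is at most $(u-r)^2/(2r)+rQ_\nu/2$, as required. Under Rule A, the $\tau_k$ are nonincreasing, $(u-v_k)^2\le4r^2$, and $\sum_{k\le\nu}h_k^2/\sqrt{Q_k}\le2\sqrt{Q_\nu}$. The sum is then at most
\[
\frac{2r^2}{\tau_\nu}+r\sqrt{2Q_\nu}=2r\sqrt{2Q_\nu}\le32r\mu .\qedhere
\]
\end{proof}

\subsection{Omitted Proofs in Section 4}
\begin{proof}[Proof of Lemma~\ref{moments}]
Condition on $\F_{k-1}$ and drop the index $k$. We have $\E\pi(i)=\frac1n\int p_i=\frac1n$, which gives the first bound. Since $\bar p\ge\frac1n\sum_{l\in I}p_l$, convexity gives $1/\bar p\le n|I|^{-2}\sum_{l\in I}1/p_l$. Therefore
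\[
\E\Delta^2=\frac1{n^2}\int\frac{(p_i-p_j)^2}{\bar p}\le\frac2{n|I|^2}\sum_{l\in I}\int\frac{(p_i-p_l)^2+(p_j-p_l)^2}{p_l}.
\]
The densities are Gaussian with covariance $\frac{2\eta_k}\beta I_d$, so
\[
\int\frac{(p_i-p_l)^2}{p_l}=e^{\beta\eta_k\|g_{k,i}-g_{k,l}\|^2/2}-1
\le e^{\beta\eta_k(\|g_{k,i}-c_k\|^2+\|g_{k,l}-c_k\|^2)}-1\le\frac{\chi_{k,i}+\chi_{k,l}}2 .
\]
The same holds with $j$ in place of $i$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{batch}]
Split step $k$ into $b$ substeps of size $\eta_k/b$. Each substep draws one index, evaluates its gradient and $\nabla R$ at $w_{k-1}$, and adds independent noise of covariance $\frac{2\eta_k}{b\beta}I_d$. Together the substeps form the mini-batch update. Gradients at earlier iterates are allowed, so Theorem~\ref{main} applies to these $bN$ substeps. This proves the first claim.

Now fix $N$ and let $b\to\infty$. For each $S$, the mini-batch transition densities converge pointwise to the full-gradient ones, by the law of large numbers and bounded convergence. By Scheff\'e's lemma, the law of $(S,W)$ converges in total variation. In particular, the finitely many norms $\|g_{k,i}-c_k\|$ are bounded in probability.

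With probability tending to one, every $n_{k,i}$ is thus at most $2b/n$, and every exponent $4\beta\eta_k\|g_{k,i}-c_k\|^2/b$ is at most one. On this event, $e^x-1\le2x$ for $x\in[0,1]$ shows that each mini-batch score is at most four times the full-gradient score evaluated on the same $(S,W)$. So \eqref{mainA} and \eqref{mainB}, with the full-gradient scores and $16C$ in place of $C$, each fail with probability at most $\delta+o(1)$. These failure events depend only on $(S,W)$ and not on $b$. Convergence in total variation completes the proof.
\end{proof}

\end{document}
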